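# A Convex Loss for Contextual Submodular Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Recommendation, summarization and motion planning all call for a short list of options scored by a submodular reward. Efficient learners that attain the greedy guarantee for all such rewards use losses that are non-convex, or that are rebuilt around the learner's current lists. Convex formulations with this guarantee were known only for special rewards, such as coverage. We show that one fixed convex loss works for every monotone submodular reward. The loss is linear in the reward and has an unbiased estimate from a single value query. Over any policy class, its minimizer attains a $1-1/e-\varepsilon$ fraction of the value of the best list of policies, with no realizability assumption. For fixed $\varepsilon$, it suffices to minimize the loss to an accuracy that is inverse polynomial in the number of items. We also prove that every query-efficient convex surrogate requires inverse polynomial accuracy.

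## 1. Introduction

A news service shows a few articles, a summarizer keeps a few sentences, and a planner tries a few seed trajectories. In each case a second copy of a good choice adds little, and the value of the list is modeled by a monotone submodular function. This function can be measured on training examples only, so a policy for building lists must be learned.

Ross, Zhou, Yue, Dey and Bagnell (2013) showed that sampling a list from one distribution over policies can achieve $1-1/e$ of the value of the best list of policies. Their algorithm, SCP, alternates between building lists and defining new losses from them. Ordinary supervised learning has no such loop: it attaches a convex loss to each example and minimizes the sum by any method.

In this paper, we ask whether submodular list prediction admits such a loss. The loss of an example must be computable from that example's reward alone. Near-minimizers of the sum must then be good for every data distribution and every policy class. The two natural candidates fail. The expected reward of a sampled list is not concave, and the concave closure of the reward is intractable.

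We construct a loss with all of these properties. With $n$ items and fixed $\varepsilon$, it is a jointly convex function of $O(\log n)$ distributions over policies. At test time these are averaged into one stationary policy, which satisfies

$$\text{reward}\ \ge\ (1-1/e-\varepsilon)\,\mathrm{OPT}\ -\ \mathrm{poly}(n)\cdot\text{excess surrogate risk}.$$

As a result, convex empirical risk minimization has the same statistical rate as SCP. The same loss handles matroid constraints.

The ratio $1-1/e$ is optimal with polynomially many value queries (Nemhauser and Wolsey, 1978). We prove that the polynomial factor is also unavoidable: every query-efficient convex surrogate with a constant ratio needs a factor $n^{\Omega(1)}$, even for lists of polylogarithmic length. The exponents in our two bounds do not match, and the upper one grows as $\varepsilon$ shrinks.

## 2. Related Work

Earlier methods with agnostic guarantees follow two routes.

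The first linearizes the reward around the current solution. Streeter and Golovin (2008) and Dey et al. (2012) use one learner per position, while SCP uses a single learner. Later work develops this idea through non-oblivious potentials and online linear optimization (Filmus and Ward, 2014; Harvey et al., 2020; Zhang et al., 2022; Pedramfar and Aggarwal, 2024; Nikolaou and Terzi, 2026). These methods cover all monotone submodular rewards, but their potentials are not concave.

The second route is convex and restricts the reward. Concave relaxations or rounding schemes are known for coverage (Ageev and Sviridenko, 2004; Karimi et al., 2017), sums of matroid ranks (Dughmi et al., 2011), and weighted threshold potentials (Si Salem et al., 2024). These are the closest results to ours.

For general rewards, one can substitute a linear function and lose a factor equal to the list length. One can also substitute the sketch of Goemans et al. (2009) and lose $\tilde O(\sqrt n)$. The concave closure is NP-hard to approximate beyond $1-1/e$ (Babichenko and Barman, 2017). The lower bound of Dughmi and Vondrák (2011) rules out constant-factor convex rounding, in which the expected reward of the output is itself concave.

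Our loss avoids these obstacles because its value is not an estimate of the reward of the output. Only its near-minimizers matter. As Osokin et al. (2017) stress for structured prediction, such a guarantee is useful only if the required accuracy is not exponentially small.

The construction borrows four ideas:

- Averaging along a ray comes from non-oblivious potentials.
- Multiplicative limits on growth come from parallel submodular maximization (Chekuri and Quanrud, 2019; Ene et al., 2019).
- Encoding a trajectory as the minimizer of an exponentially weighted functional is the weighted energy-dissipation principle (Mielke and Stefanelli, 2011).
- The discount factors in our analysis are those of SCP.

Our lower bound amplifies a hidden bipartition over many levels, as Dughmi and Vondrák do. It uses hidden low-rank sets in the spirit of Balcan and Harvey (2011).

## 3. Background

Let $\mathcal S$ be a set of $n\ge2$ items, and let $k\le n$ be the list length. A *reward* is a function $f:2^{\mathcal S}\to[0,1]$ with $f(\emptyset)=0$ whose marginal benefits $b(s|A)=f(A\cup\{s\})-f(A)$ satisfy:

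1. **Monotonicity:** $b(s|A)\ge0$.
2. **Submodularity:** $b(s|A)\ge b(s|A')$ whenever $A\subseteq A'$.

The reward of a list is the reward of its set of entries. Ross et al. also allow order-dependent rewards, which we do not treat. The vector $\mathbf 1_L$ counts the occurrences of each item in the list $L$. Rewards are accessed by value queries.

### 3.1 Learning Problem

States $x$ are drawn from an unknown distribution $D$, and each has a reward $f_x$.

**Context-Free.** Nothing about $x$ is observed, and a list has value $F(L)=\mathbb E_x f_x(L)$.

**Contextual.** A policy $\pi\in\Pi$ maps states to items. A list of policies $L=(\pi_1,\dots,\pi_k)$ predicts $L(x)=(\pi_1(x),\dots,\pi_k(x))$ and has value $F(L)=\mathbb E_xf_x(L(x))$. Let $\mathrm{OPT}$ be the supremum of these values.

**Convex surrogates.** Write $\Delta(\mathcal S)$ for the set of distributions on items. A *convex surrogate* consists of:

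- an integer $J$;
- a convex loss $\ell_f:\Delta(\mathcal S)^J\to[0,1]$ for each reward $f$;
- a randomized decoder from $\Delta(\mathcal S)^J$ to lists of length $k$.

None of these depends on $D$ or $\Pi$, and the decoder does not see $f$.

The learner chooses finitely supported distributions $\mu=(\mu_1,\dots,\mu_J)$ on $\Pi$. In state $x$ they induce item distributions $\mu(x)\in\Delta(\mathcal S)^J$. The risk
$$\mathcal R(\mu)=\mathbb E_x\,\ell_{f_x}(\mu(x))$$
is convex in $\mu$. We write $F(\mu)$ for the expected reward of the list decoded from $\mu(x)$.

## 4. Context-free List Optimization

For $Y\in\mathbb R_+^n$, let $R(Y)$ contain each item $s$ independently with probability $1-e^{-Y_s}$. We call $Y_s$ the *intensity* of $s$.

Fix $\varepsilon\in(0,1/8]$. Let $z\in[0,1]$ have density $(1/\varepsilon-1)z^{1/\varepsilon-2}$, so that $\mathbb Ez=1-\varepsilon$. Define the Poisson extension of $f$ and its average along a ray:
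$$P_f(Y)=\mathbb E f(R(Y)),\qquad H_f(Y)=\mathbb E_z P_f(zY).$$

We use the constants
$$B=\frac4\varepsilon,\qquad N=\Big\lceil 2B\ln\frac{nk}{\varepsilon}\Big\rceil,\qquad J=\Big\lceil\frac{N+1}{\varepsilon}\Big\rceil,\qquad \tau=\frac{1-\varepsilon}{J},\qquad \lambda_j=(1-\varepsilon)\varepsilon^{j-1},$$
and the *throttle* $\psi(r)=(1-e^{-Br})/B$.

> **Algorithm 1: The loss**
>
> **Input:** a reward $f$ and $\theta=(y_1,\dots,y_J)$ with each $y_j\in[0,k]^n$.
>
> 1. Set $Y_0=(\varepsilon/n)\mathbf 1$.
> 2. For $j=1,\dots,J$, set coordinatewise
> $$r_j=\tau y_j/Y_{j-1},\qquad Y_j=Y_{j-1}\,(1+\psi(r_j)).$$
> 3. Return $\ell_f(\theta)=1-\sum_{j=1}^J\lambda_jH_f(Y_j)$.

The sequence $Y_j$ resembles a continuous greedy trajectory whose directions $y_j$ are free parameters. A small increment $\tau y_j$ passes through the throttle almost unchanged, but no intensity can grow by more than a factor $1+1/B$ in one step.

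The curvature of the throttle contributes concavity in proportion to each item's marginal benefit. The non-concavity of $H_f$ is bounded in terms of the same quantity, and the decreasing weights $\lambda_j$ make the first effect dominate. The throttle also does little harm. Whenever it slows an item down, that item's intensity is growing geometrically, which can last for only logarithmically many steps.

To estimate the loss, draw $j$ with probability $\lambda_j$, draw $z$, and return $1-f(R(zY_j))$. With the remaining probability, return 1. This estimate is unbiased and uses one query.

The prediction associated with $\theta$ is
$$\bar y=\frac{\varepsilon}{n}\mathbf 1+\tau\sum_{j=1}^Jy_j .$$

### 4.1 Theoretical Guarantees

Throughout, $\alpha=1-1/e-5\varepsilon$.

**Theorem 1.** *For every reward $f$, the loss $\ell_f$ is jointly convex on $([0,k]^n)^J$ and takes values in $[0,1]$.*

The next result shows that if $\theta$ predicts poorly compared with a list $L$, then mixing in $L$ lowers the loss. The mixing weights are universal, so the inequality can be averaged over states.

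**Theorem 2.** *There are positive numbers $\eta_1,\dots,\eta_J$ and*
$$\Lambda\le nk\,\varepsilon^{-J-1}=(n/\varepsilon)^{O(\varepsilon^{-2}\log(1/\varepsilon))},$$
*depending only on $n,k,\varepsilon$, with the following property. For any reward $f$, any $\theta$, and any list $L$ of length at most $k$, let $\theta^L$ have components $(y_j+\eta_j\mathbf 1_L)/(1+\eta_j)$. Then*
$$P_f(\bar y)\ \ge\ \alpha f(L)-\Lambda\big(\ell_f(\theta)-\ell_f(\theta^L)\big).$$

**Corollary 1.** *Let $\mathcal K\subseteq[0,k]^n$ be convex, and let $\mathcal R(\theta)=\mathbb E_x\ell_{f_x}(\theta)$. For every $\theta\in\mathcal K^J$ and every list $L$ of length at most $k$ with $\mathbf 1_L\in\mathcal K$,*
$$\mathbb E_xP_{f_x}(\bar y)\ \ge\ \alpha F(L)-\Lambda\Big(\mathcal R(\theta)-\inf_{\mathcal K^J}\mathcal R\Big).$$

For example, let $\mathcal K$ be the polytope of a loopless matroid of rank $k$. Then $\bar y\in\mathcal K$. Swap rounding turns $\bar y$ into an independent set without looking at $f$, and its expected reward is at least the multilinear extension of $f$ at $\bar y$ (Chekuri et al., 2010). That value is at least $P_f(\bar y)$, since $1-e^{-u}\le u$. Thus one convex program, with an objective affine in $f$, approximates monotone submodular maximization over a matroid within $\alpha$.

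## 5. Contextual List Optimization with Stationary Policies

In the contextual setting we apply Algorithm 1 to $y_j=k\,\mu_j(x)$. This gives a convex surrogate in the sense of Section 3.1.

> **Algorithm 2: Training and prediction**
>
> **Training:** minimize $\frac1T\sum_{i=1}^T\ell_{f_{x_i}}\big(k\mu_1(x_i),\dots,k\mu_J(x_i)\big)$ over $\mu$, by any method.
>
> **Prediction in state $x$:** fill the $k$ positions independently. With probability $\varepsilon$, use a uniformly random item. Otherwise draw $\pi$ from $\frac1J\sum_j\mu_j$ and use $\pi(x)$.

The separate distributions matter only during training. The deployed predictor uses the same distribution at every position.

### 5.1 Theoretical Guarantees

**Theorem 3.** *For every distribution $D$, every policy class $\Pi$, and every $\mu$,*
$$F(\mu)\ \ge\ \alpha\,\mathrm{OPT}-\Lambda\big(\mathcal R(\mu)-\inf\mathcal R\big).$$

The factor $\Lambda$ affects the optimization accuracy but not the number of examples.

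**Corollary 2.** *Let $\Pi$ be finite, and let $\hat\mu$ minimize the training objective on $T$ independent states to within $\xi$. With probability at least $1-\delta$,*
$$F(\hat\mu)\ \ge\ \alpha\,\mathrm{OPT}-\Lambda\xi-\sqrt{\frac{2k\ln(|\Pi|+1)+2\ln(2/\delta)}{T}}.$$

The last term matches the $\sqrt{k\log|\Pi|/T}$ rate of SCP.

To estimate the gradient, replace each $\nabla H_f(Y_j)$ in the chain rule by one draw of $\big(z\,b(s|R(zY_j))\big)_s$. This uses $J(n+1)$ queries and gives an unbiased estimate with entries in $[-1,0]$, by formula (5) below. For fixed $\varepsilon$, stochastic mirror descent therefore reaches expected accuracy $\xi$ in time polynomial in $n$, $|\Pi|$ and $1/\xi$.

## 6. The Price of Convexity

The guarantee of SCP has no polynomial dependence on $n$. For a fixed convex loss, such dependence in the required accuracy is necessary.

**Theorem 4.** *There is a constant $c>0$ such that the following holds for all large $n$ and all $(\ln n)^{10}\le k\le n^c$. Take any convex surrogate, with any $J$ and any decoder. Suppose its loss at any point can be estimated within $1/n$, with probability at least $2/3$, using $Q\le\exp(k^{1/9})$ value queries. Then there is a contextual problem with $|\Pi|\le n$ and $\mathrm{OPT}=1$, and a $\mu$, such that*
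$$\mathcal R(\mu)-\inf\mathcal R\le n^{-c}\qquad\text{and}\qquad F(\mu)\le k^{-1/3}.$$

The permitted number of queries is superpolynomial in $n$, and our loss needs only $O(n^2)$. Theorems 3 and 4 together show that, in this range of $k$ and for any fixed ratio in $(0,1-1/e)$, the best factor multiplying the excess risk is $n^{\Theta(1)}$.

## A. Proofs of Theoretical Results

We drop the subscript $f$ from $P_f$ and $H_f$. Inequalities between vectors are coordinatewise.

### A.1 Preliminaries

The first lemma collects standard facts.

**Lemma 1.**

1. *$\nabla P\ge0$, and every entry of $\nabla^2P$ is nonpositive. In particular, $P$ is concave along rays from the origin, where it vanishes.*
2. *$\langle\nabla P(Y),\mathbf 1_L\rangle\ge f(L)-P(Y)$.*
3. *A list of $k$ independent draws from $p\in\Delta(\mathcal S)$ has expected reward at least $P(kp)$.*

*Proof.* With $R=R(Y)$, differentiation gives
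$$\partial_sP=\mathbb E\,b(s|R),\qquad \partial_{s'}\partial_sP=\mathbb E\big[b(s|R\cup\{s'\})-b(s|R)\big],$$
including when $s=s'$. This proves the first claim.

The second follows from $\sum_{s\in L}b(s|R)\ge f(R\cup L)-f(R)\ge f(L)-f(R)$.

For the third, submodularity makes the expected reward of $m$ draws concave in $m$. If $m$ is Poisson with mean $k$, the set of drawn items is distributed as $R(kp)$. Apply Jensen's inequality. ∎

The next lemma bounds the non-concavity of $H$ by its own gradient.

**Lemma 2.** *The gradient $\nabla H$ is nonnegative and nonincreasing in $Y$, and $H\le P$. For $Y>0$ and every $v\in\mathbb R^n$,*
$$\langle\nabla H(Y),\mathbf 1_L\rangle\ge(1-\varepsilon)f(L)-H(Y),\tag{1}$$
$$v^\top\nabla^2H(Y)\,v\le\frac1\varepsilon\sum_s\partial_sH(Y)\,\frac{v_s^2}{Y_s}.\tag{2}$$

*Proof.* The first assertions follow from Lemma 1. That lemma also gives $\nabla H(Y)=\mathbb E[z\nabla P(zY)]\ge(1-\varepsilon)\nabla P(Y)$. Concavity along rays gives $H\ge(1-\varepsilon)P$. With part 2 of Lemma 1, these imply (1).

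Put $a=1/\varepsilon$ and $H_{ss'}=\partial_s\partial_{s'}H(Y)\le0$. Integration by parts gives
$$\sum_{s'}H_{ss'}Y_{s'}=(a-1)\int_0^1z^a\frac{d}{dz}\big[(\partial_sP)(zY)\big]\,dz=(a-1)\,\partial_sP(Y)-a\,\partial_sH(Y).$$
Hence $\sum_{s'}|H_{ss'}|Y_{s'}\le a\,\partial_sH(Y)$. Now use
$$|v_sv_{s'}|\le\tfrac12\big(v_s^2\,Y_{s'}/Y_s+v_{s'}^2\,Y_s/Y_{s'}\big)$$
and the symmetry of the Hessian to obtain (2). ∎

**Lemma 3.** *We have $Y_0\le Y_1\le\dots\le Y_J\le\bar y\le k\mathbf 1$. For every item $s$,*
$$\sum_{j=1}^J\big(1-\psi'(r_{j,s})\big)\le N.$$

*Proof.* The first statement follows from $0\le\psi(r)\le r$. For the second, $1-\psi'=B\psi\le2B\ln(1+\psi)$, because $\psi\le1$. The logarithms telescope to $\ln(Y_{J,s}/Y_{0,s})\le\ln(nk/\varepsilon)$. ∎

We will also use the partial derivatives of one step of the recursion. In each coordinate,
$$\frac{\partial Y_j}{\partial y_j}=\tau\psi'(r_j),\qquad c_j:=\frac{\partial Y_j}{\partial Y_{j-1}}=1+\psi(r_j)-r_j\psi'(r_j)\in[1,2].\tag{3}$$

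### A.2 Proofs of Main Results

Write $G=1-\ell_f=\sum_j\lambda_jH(Y_j)$.

**Proof of Theorem 1.** The range follows from $0\le H\le1$ and $\sum_j\lambda_j\le1$. For convexity, restrict $G$ to a line segment, and use dots for derivatives along it.

Fix an item and suppress its index. Put $d_j=\psi'(r_j)\,(\tau\dot y_j-r_j\dot Y_{j-1})$. Since $\ddot y_j=0$ and $\psi''=-B\psi'$,
$$\dot Y_j=(1+\psi(r_j))\,\dot Y_{j-1}+d_j,\qquad \ddot Y_j=c_j\ddot Y_{j-1}-\frac{B\,d_j^2}{\psi'(r_j)\,Y_{j-1}}.$$
By induction $\ddot Y_j\le0$. As $0<\psi'\le1$, it follows that $\ddot Y_j\le-Bd_j^2/Y_{j-1}$.

Let $E_j=\dot Y_j^2/Y_j$, so that $E_0=0$. Then
$$E_j\le2(1+\psi(r_j))E_{j-1}+\frac{2d_j^2}{Y_{j-1}}\le4E_{j-1}-\frac2B\ddot Y_j.$$

Let $w_j$ be $\lambda_j$ times the partial derivative of $H$ for this item at the $j$th point of the trajectory. Lemmas 2 and 3 give $0\le w_j\le\varepsilon w_{j-1}$ for $j\ge2$. Multiplying by $w_j$ and summing,
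$$\sum_jw_jE_j\le4\varepsilon\sum_jw_jE_j-\frac2B\sum_jw_j\ddot Y_j.$$
Since $4\varepsilon\le1/2$ and $B=4/\varepsilon$,
$$\sum_jw_j\big(\ddot Y_j+E_j/\varepsilon\big)\le0.\tag{4}$$

Restore the item index. By the chain rule, (2) and (4),
$$\ddot G=\sum_j\lambda_j\Big(\langle\nabla H(Y_j),\ddot Y_j\rangle+\dot Y_j^\top\nabla^2H(Y_j)\dot Y_j\Big)\le\sum_s\sum_jw_{j,s}\big(\ddot Y_{j,s}+E_{j,s}/\varepsilon\big)\le0.\qquad∎$$

We next compare the gradient of $G$ with an arbitrary list. Let $\omega_j=(1-1/J)^{J-j}$.

**Lemma 4.** *For every $\theta$ and $L$,*
$$\sum_{j=1}^J\frac{\omega_j}{\lambda_j}\big\langle\nabla_{y_j}G(\theta),\,\mathbf 1_L-y_j\big\rangle\ \ge\ (1-\varepsilon)^2\Big(1-\frac1e-\varepsilon\Big)f(L)-\frac{P(\bar y)}{1-2\varepsilon}.$$

*Proof.* Write $H_j=H(Y_j)$ and $h_j=\nabla H(Y_j)$. By (3),
$$\nabla_{y_j}G=\tau\lambda_jq_j,\qquad q_{j,s}=\psi'(r_{j,s})\sum_{i=j}^J\varepsilon^{i-j}\,h_{i,s}\prod_{l=j+1}^ic_{l,s}.\tag{5}$$
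The vectors $h_i$ are nonnegative and nonincreasing in $i$, so
$$\psi'(r_{j,s})\,h_{j,s}\ \le\ q_{j,s}\ \le\ \frac{\psi'(r_{j,s})\,h_{j,s}}{1-2\varepsilon}.\tag{6}$$

Define
$$\Omega=\frac1J\sum_{N<j<J}\omega_{j-N},\qquad A=\frac1J\sum_{N<j<J}\omega_{j-N}H_j\ \ge 0.$$
We have $\frac1J\sum_{j=1}^J\omega_j\ge1-1/e$. The sum defining $\Omega$ omits $N+1\le\varepsilon J$ of these terms, each at most 1. Hence $\Omega\ge1-1/e-\varepsilon$.

*The terms involving $L$.* Fix an item $s$. The numbers $1-\psi'(r_{j,s})$ lie in $[0,1]$ and sum to at most $N$, and $\omega_j$ is increasing. So for every $i\le J$,
$$\sum_{j\le i}\omega_j\psi'(r_{j,s})\ \ge\sum_{j\le i-N}\omega_j=\sum_{N<j\le i}\omega_{j-N}.$$
Since $h_{j,s}$ is nonnegative and nonincreasing in $j$, summation by parts gives
$$\sum_j\omega_j\psi'(r_{j,s})\,h_{j,s}\ \ge\sum_{N<j<J}\omega_{j-N}\,h_{j,s}.$$
Sum over the entries of $L$, and apply (6) and (1):
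$$\tau\sum_j\omega_j\langle q_j,\mathbf 1_L\rangle\ \ge\ (1-\varepsilon)\big[(1-\varepsilon)\,\Omega f(L)-A\big].\tag{7}$$

*The terms involving $y_j$.* Since $r\psi'(r)\le\psi(r)$, we have $\tau y_{j,s}\psi'(r_{j,s})\le Y_{j,s}-Y_{j-1,s}$. Since $\nabla H$ is nonincreasing, (6) gives
$$(1-2\varepsilon)\,\tau\langle q_j,y_j\rangle\le\langle h_j,Y_j-Y_{j-1}\rangle\le H_j-H_{j-1}.$$
Using $\omega_J=1$ and $\omega_{j+1}-\omega_j=\omega_{j+1}/J$,
$$\sum_j\omega_j(H_j-H_{j-1})\le H_J-\frac1J\sum_{1\le j<J}\omega_{j+1}H_j\le H_J-A.$$
Therefore
$$\tau\sum_j\omega_j\langle q_j,y_j\rangle\le\frac{H_J-A}{1-2\varepsilon}.\tag{8}$$

Subtract (8) from (7). The coefficient of $A$ is positive, so that term can be dropped. Finally, $H_J\le P(\bar y)$ by Lemmas 2 and 3. ∎

**Proof of Theorem 2.** Set
$$\eta=\frac{\lambda_J\varepsilon^2}{nk},\qquad \eta_j=\frac{\eta\,\omega_j}{\lambda_j}\le\frac{\varepsilon^2}{nk},\qquad \Lambda=\frac{1-2\varepsilon}{(1+\varepsilon)\,\eta}\le nk\,\varepsilon^{-J-1}.$$

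Let $y_j^L$ be the components of $\theta^L$, and let $\bar y^L$ be its prediction. Then $y_j^L-y_j=\eta_j(\mathbf 1_L-y_j^L)$. Also
$$\bar y^L\le\bar y+(\varepsilon^2/n)\mathbf 1\le(1+\varepsilon)\,\bar y,$$
so $P(\bar y^L)\le(1+\varepsilon)P(\bar y)$ by Lemma 1.

Use the concavity of $G$, and then apply Lemma 4 at the point $\theta^L$:
$$G(\theta^L)-G(\theta)\ \ge\ \langle\nabla G(\theta^L),\theta^L-\theta\rangle\ \ge\ \eta\Big[(1-\varepsilon)^2\Big(1-\frac1e-\varepsilon\Big)f(L)-\frac{1+\varepsilon}{1-2\varepsilon}P(\bar y)\Big].$$
Rearranging proves the theorem, because
$$\frac{(1-2\varepsilon)(1-\varepsilon)^2}{1+\varepsilon}\Big(1-\frac1e-\varepsilon\Big)\ge(1-5\varepsilon)\Big(1-\frac1e-\varepsilon\Big)\ge\alpha.\qquad∎$$

**Proof of Corollary 1.** Average Theorem 2 over $x$, and note that $\theta^L\in\mathcal K^J$. ∎

**Proof of Theorem 3.** Fix a list of policies $L$, and let $\nu$ be the uniform distribution on its $k$ entries. Then $k\nu(x)=\mathbf 1_{L(x)}$. Put $\mu_j'=(\mu_j+\eta_j\nu)/(1+\eta_j)$. In every state $x$, if $\mu$ induces $\theta$, then $\mu'$ induces $\theta^{L(x)}$.

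The decoder draws independently from an item distribution $p$ with $kp\ge\bar y$. By Lemma 1, its expected reward in state $x$ is at least $P_{f_x}(\bar y)$. Averaging Theorem 2 gives
$$F(\mu)\ge\alpha F(L)-\Lambda\big(\mathcal R(\mu)-\mathcal R(\mu')\big).$$
Use $\mathcal R(\mu')\ge\inf\mathcal R$ and take the supremum over $L$. ∎

**Proof of Corollary 2.** Adjoin to $\Pi$ the randomized policy that picks a uniform item. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ all $(|\Pi|+1)^k$ lists have empirical value within
$$\zeta=\sqrt{\big(k\ln(|\Pi|+1)+\ln(2/\delta)\big)/(2T)}$$
of their true value. The decoder is a mixture of these lists with weights that do not depend on $x$, so the same bound holds for every $\mu$. Apply Theorem 3 to the empirical distribution and the class $\Pi$. Returning to true values costs at most $2\zeta$. ∎

### A.3 Proof of the Lower Bound

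Suppose Theorem 4 fails for some surrogate. We build a long sequence of problems and predictions. Whenever a prediction is poor, its risk can be lowered by $n^{-c}$. Convexity then lets us make the prediction poor again at almost no cost in risk. Repeating this drives the risk below zero.

Set $t=\lceil k^{1/8}\rceil$ and $M=\lceil k^{1/4}\rceil$. All estimates assume that $n$, and hence $k$, is large.

**Profiles.** Let $\phi(u)$ equal $0$ for $u\le1$, $(u-1)^2/2$ on $[1,2]$, and $u-3/2$ for $u\ge2$. Put $\Phi(a,Z)=Z\phi(a/Z)$.

Let $\gamma\le1/4$ be a small absolute constant, fixed in Lemma 5, and let $K=\lceil8\gamma^{-2}\ln k\rceil$. Define a Markov chain with $Z_0=k$. If $Z_i\ge t^2$, then $Z_{i+1}=(1\pm\gamma)Z_i$ with a fair random sign. Otherwise $Z_{i+1}=Z_i$. In particular, $Z_i\ge t^2/2$ always. For $0\le i\le2K$, define the *profile*
$$g_i(a)=\mathbb E\,\Phi\big(a-it,\ Z_{\min(i,\,2K-i)}\big).$$
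Each profile is convex, vanishes at 0, and has slope in $[0,1]$.

We call $g_0$ and $g_{2K}$ *free*, since they vanish on $[0,k]$. We call $g_K$ *low*, since
$$a-g_K(a)\le2t^2\qquad\text{for }0\le a\le k.\tag{9}$$
To verify (9), note that $a-\Phi(a-Kt,Z)\le Kt+\frac32\min(k,Z)$. If $Z_K\ge t^2$, the chain has never stopped. Using $\min(k,Z)\le\sqrt{kZ}$ and $\mathbb E\sqrt{1\pm\gamma}\le1-\gamma^2/8$, we get
$$\mathbb E\min(k,Z_K)\le t^2+k(1-\gamma^2/8)^K\le t^2+1.$$
Since $K=o(t)$, (9) follows.

One function can resemble $g_{i+1}$ on balanced sets and $g_i$ on one-sided sets.

**Lemma 5.** *For $0\le i<2K$ there is a symmetric function $g^+$ on $\mathbb R_+^2$ with $g^+(0,0)=0$, whose right partial derivatives lie in $[0,1]$ and are nondecreasing in both variables, such that:*

- *(a) $g^+(a_1,a_2)=g_{i+1}(a_1+a_2)$ if $a_1+a_2\le t^2/4$ or $\min(a_1,a_2)\ge(a_1+a_2)/4$;*
- *(b) $g^+(a_1,a_2)=g_i(a_1)$ if $a_2\le t$.*

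*Proof.* The two profiles use consecutive states of the chain. Condition on the earlier state $Z$. The profiles $g_i$ and $g_{i+1}$ then become
$$\tfrac12\sum_\pm\Phi\big(a-it,\,Z(1\pm\gamma_0)\big)\qquad\text{and}\qquad\tfrac12\sum_\pm\Phi\big(a-(i+1)t,\,Z(1\pm\gamma_1)\big),$$
for some $\gamma_0,\gamma_1\in\{0,\gamma\}$. It suffices to treat this pair and average over $Z$.

Fix a smooth function $\kappa$ with values in $[0,1]$ that is 0 on $[0,1/16]$ and 1 on $[1/8,\infty)$. With $m=a_1+a_2$ and $b=\min(a_1,a_2)$, put
$$\delta=Z\big[\gamma_0+(\gamma_1-\gamma_0)\,\kappa(b/Z)\big],\qquad g^+=\tfrac12\sum_\pm\Phi\big(m+(t-b)_+-(i+1)t,\ Z\pm\delta\big).$$

If $m\le Z/2$, both sides of (a) and (b) vanish. Otherwise, the hypothesis of (a) gives $b\ge Z/8>t$, and the hypothesis of (b) gives $b=a_2\le t<Z/16$. Both identities follow by substitution.

Monotonicity of the partial derivatives is a local property. We check it on three relatively open regions that cover the quadrant.

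*Region $m<Z/2$.* Here $g^+=0$.

*Region $m>Z/3$, $b<Z/16$.* Say $b=a_2$. Then $\delta$ is constant, and $g^+$ is a convex nondecreasing function of $a_1+\max(a_2,t)$. Such a function has the required property.

*Region $m>Z/3$, $b>t$.* Here $\delta$ is smooth, because it is constant near the diagonal. Its first derivatives are bounded by $C_0\gamma$ and its second derivatives by $C_0\gamma/Z$, for an absolute constant $C_0$. Put
$$u_\pm=\frac{m-(i+1)t}{Z\pm\delta},\qquad \chi(u)=\phi(u)-u\phi'(u).$$
The gradient of $g^+$ is locally Lipschitz. Off the curves $u_\pm\in\{1,2\}$, for $l,l'\in\{1,2\}$,
$$2\,\partial_l\partial_{l'}g^+=\sum_\pm\frac{\phi''(u_\pm)\,(1\mp u_\pm\partial_l\delta)(1\mp u_\pm\partial_{l'}\delta)}{Z\pm\delta}+\big(\chi(u_+)-\chi(u_-)\big)\,\partial_l\partial_{l'}\delta.$$

Choose $\gamma$ so that $C_0\gamma\le1/4$ and $12C_0\gamma^2\le1/8$. Each term of the sum is then nonnegative, and it is at least $1/(8Z)$ when its $u_\pm$ lies in $(1,2)$.

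The last term vanishes unless the interval between $u_+$ and $u_-$ meets $(1,2)$. In that case one endpoint lies in $(1,2)$, because $u_-/u_+\le(1+\gamma)/(1-\gamma)<2$. Moreover $|u\chi'(u)|\le4$ and $\ln(u_-/u_+)\le3\gamma$. So the last term has absolute value at most $12C_0\gamma^2/Z\le1/(8Z)$, and all second derivatives are nonnegative.

Finally, the partial derivatives equal 0 near the origin and 1 when both arguments are large. By monotonicity they lie in $[0,1]$. ∎

**Symmetrized problems.** Identify the items with $[n]$. A permutation $\sigma$ acts on rewards by $(\sigma f)(A)=f(\sigma^{-1}A)$, and on $p\in\Delta([n])^J$ by relabeling. For uniformly random $\sigma$, define
$$\mathcal R(f,p)=\mathbb E_\sigma\,\ell_{\sigma f}(\sigma p).$$
This is the risk of $p$ in the problem with state $\sigma$, reward $\sigma f$, and policies $\pi_i(\sigma)=\sigma(i)$. The index $i$ may range over any set containing the support of $p$.

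**Lemma 6.** *Let $\Gamma$ be a group of permutations that fix $f$.*

1. *Averaging $p$ over $\Gamma$ does not increase $\mathcal R(f,p)$.*
2. *Suppose $\Gamma$ also fixes $p$. Let $f'$ be a reward with $\Pr_{\rho\in\Gamma}[f(\rho A)\ne f'(\rho A)]\le2e^{-t}$ for every set $A$. Then $|\mathcal R(f,p)-\mathcal R(f',p)|\le5/n$.*

*Proof.* For $\rho\in\Gamma$, we have $\mathcal R(f,\rho p)=\mathcal R(\rho f,\rho p)=\mathcal R(f,p)$. Convexity gives part 1.

For part 2, fix $\sigma$. Run the estimator at the point $\sigma p=\sigma\rho p$ on the rewards $\sigma f=\sigma\rho f$ and $\sigma\rho f'$, with the same coins. The first run does not depend on $\rho$. So the runs differ with probability at most $2Qe^{-t}\le1/n$ over $\rho$ and the coins.

By Markov's inequality, for all but a $3/n$ fraction of $\rho$ they differ with probability less than $1/3$. For such $\rho$, some outcome of the coins makes the runs identical and both accurate. The two losses are then within $2/n$. For other $\rho$ they are within 1. Average over $\rho$ and $\sigma$. ∎

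**Proof of Theorem 4.** Since $4^K=k^{O(1)}$, there is an absolute constant $C\ge1$ with $14k^3M4^K\le k^C$. Set
$$c=\frac1{9C},\qquad d=\Big\lfloor\frac{\ln n}{C\ln k}\Big\rfloor,\qquad u=k\,(M4^K)^d.$$
Then $1\le d\le k^{1/10}$ and $M^d\ge n^{1/(8C)}$. Fix $W\subseteq[n]$ of size $7ku$. The choice of $C$ ensures $2k|W|\le n$.

A *configuration* consists of disjoint blocks $U\subseteq W$ of total size at most $u$, a profile $g_U$ for each block, and a point $p\in\Delta([n])^J$. Each component of $p$ is supported on the blocks and is constant on each block. The reward of the configuration is
$$f(A)=\min\Big\{1,\ \frac1k\Big(|A\cap W|-\sum_Ug_U(|A\cap U|)\Big)\Big\},\tag{10}$$
and its risk is $\mathcal R(f,p)$.

The function (10) is a truncation of a monotone submodular function, so it is a reward. A free block has no effect on it: its term vanishes unless $|A\cap U|>k$, in which case $f(A)=1$ with or without the term.

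We use three moves.

*Merge.* Replace several free blocks by their union, with profile $g_0$, and average $p$ over the permutations of the union. The reward is unchanged and is invariant under these permutations. By Lemma 6, the risk does not increase.

*Advance.* Take a block $U_1$ with profile $g_i$, where $i<2K$, and an unused set $U_2\subseteq W$ of the same size. Replace $U_1$ by $U=U_1\cup U_2$ with profile $g_{i+1}$. Replace $p$ by its average $\bar p$ under an involution that swaps $U_1$ and $U_2$. Call the new reward $\bar f$.

We claim that this raises the risk by at most $10/n$. Let $f^+$ be (10) with the term for this block replaced by $g^+(|A\cap U_1|,|A\cap U_2|)$. By Lemma 5, $f^+$ is a reward, and it is invariant under the swap. The claim follows from
$$\mathcal R(\bar f,\bar p)\ \le\ \mathcal R(f^+,\bar p)+\frac5n\ \le\ \mathcal R(f^+,p)+\frac5n\ \le\ \mathcal R(f,p)+\frac{10}n.$$
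The middle inequality is part 1 of Lemma 6. The outer ones use part 2, as follows.

- For the first, let $\Gamma$ permute $U$. It fixes $\bar f$ and $\bar p$. By Lemma 5(a), $\bar f$ and $f^+$ can differ on $\rho A$ only if $m=|A\cap U|>t^2/4$ and one half receives fewer than $m/4$ of these items. By Hoeffding's inequality for sampling without replacement, this has probability at most $2e^{-m/8}\le2e^{-t}$.

- For the last, let $\Gamma$ permute the set $W'$ of items of $W$ outside the old blocks. It fixes $f$ and $p$, and $|U_2|/|W'|\le1/(6k)$. Any set of at most $2k$ items of $W'$ sends $t$ or more into $U_2$ with probability at most $(2k/(6k))^t\le e^{-t}$. If $|A\cap W'|\le2k$, Lemma 5(b) gives $f(\rho A)=f^+(\rho A)$ outside this event. If $|A\cap W'|>2k$, apply the bound to $2k$ of its items. Outside the event, at least $k$ of them land in $W'\setminus U_2$, so both rewards equal 1.

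*Extend.* Suppose there are at most $dM$ blocks and all are low. Choose an unused set $S\subseteq W$ of size $k$. Consider the symmetrized problem whose policies are indexed by $S$ and the items of the blocks. It has $\mathrm{OPT}=1$, since $f(S)=1$.

The decoder sees only $\sigma p$, which is determined by the images of the blocks. Given these images, any other item belongs to $\sigma W$ with probability at most $|W|/(n-u)\le1/k$. By (9),
$$F(p)\le\frac{2dMt^2+1}{k}=O(k^{-2/5})\le k^{-1/3}.$$

As the theorem is assumed to fail, some $p'$ on these policies has risk lower than that of $p$ by at least $n^{-c}$. Average $p'$ over permutations within each block and within $S$, and add $S$ as a block with profile $g_0$. By Lemma 6, the new configuration has risk lower by at least $n^{-c}$.

*Schedule.* We define a procedure $\mathrm{Build}(e)$ that adds one block with profile $g_0$ and leaves the earlier blocks and their profiles unchanged.

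- $\mathrm{Build}(0)$ is Extend. Its very first call instead creates the initial configuration: one block of size $k$ with profile $g_0$, on which $p$ is uniform.
- For $e\ge1$, $\mathrm{Build}(e)$ calls $\mathrm{Build}(e-1)$ a total of $M$ times. After each call it advances the new block $K$ times, making it low. It then advances each of these $M$ blocks $K$ more times, making them free, and merges them.

Run $\mathrm{Build}(d)$. At every Extend, all blocks are low and there are at most $dM$ of them. The total size of the blocks never decreases and ends at $u$, so every move is allowed.

There are $M^d-1$ Extend moves and at most $4KM^d$ Advance moves. The risk therefore falls by at least
$$(M^d-1)\,n^{-c}-\frac{40KM^d}{n}.$$
Since $M^d\ge n^{1/(8C)}$, $c=1/(9C)$ and $K=O(\log n)$, this exceeds 1 for large $n$. Risks lie in $[0,1]$, which is a contradiction. ∎
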